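\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\Vert #1\Vert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator*{\argmin}{arg\,min}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

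\title{On the Dimension Dependence of the Matrix--Vector Complexity of Convex Composite H\"older Smooth Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many products with an unknown operator $A:\R^n\to\R^m$ and its adjoint are needed to minimize $f(Ay)+g(y)$ to accuracy $\varepsilon$. Here $f$ and $g$ are known convex functions, $f$ is $(M,\nu)$-H\"older smooth in the Euclidean norm, $A(\dom g)$ has diameter at most $D$, and all other computation is free. Zhao's active-hull method uses $O(\kappa)$ products, where $\kappa=D^2(M/\varepsilon)^{2/(1+\nu)}$. We prove that, in the worst case over $f$ and $g$, deterministic methods need $\Omega(\min\{m,n,\kappa,(n\kappa/\ln n)^{1/3}\})$ products, and that $O(\min\{m,n,\kappa,(n\kappa)^{1/3}\})$ products suffice. Thus, for $m\ge\kappa$, Zhao's count is optimal among all deterministic methods once $n/\ln n\ge\kappa^2$, whereas it can be improved for every $f$ and $g$ when $n\ll\kappa^2$. We also show that randomized methods need $\Omega(\kappa)$ products when $m$ and $n$ exceed a large fixed power of $\kappa$.
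\end{abstract}

\section{Introduction}\label{sec:intro}

This paper concerns the problem
\begin{equation}
p^*:={\min}_{y\in\R^n}\;\{p(y):=f(Ay)+g(y)\}. \tag{P}\label{eq:P}
\end{equation}
The operator $A:\R^n\to\R^m$ is linear, and $g:\R^n\to\R\cup\{+\infty\}$ is proper, closed and convex. The convex function $f:\R^m\to\R$ is $(M,\nu)$-H\"older smooth with $M>0$ and $\nu\in[0,1]$, meaning that
\begin{equation}
f(x)\le f(z)+\ip{s}{x-z}+\frac{M}{1+\nu}\norm{x-z}^{1+\nu},\qquad \forall\,x,z\in\R^m,\;\; s\in\partial f(z).\label{eq:holder}
\end{equation}
We write $\norm{\cdot}$ for the Euclidean norm of a vector and for the spectral norm of a matrix. Following Zhao~\cite{Zhao_26a}, we make two assumptions.
\begin{enumerate}[label=(A\arabic*)]
\item\label{A1} For each $\lambda\in\R^n$, the function $\ip{\lambda}{\cdot}+g$ attains its minimum. A procedure that returns a minimizer is a \emph{linear minimization oracle} (LMO) of $g$.
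\item\label{A2} For a given $D>0$, we have $\norm{Ay-Ay'}\le D$ for all $y,y'\in\dom g$. An operator with this property is called \emph{admissible}.
\end{enumerate}
A point $y$ is $\varepsilon$-optimal if $p(y)-p^*<\varepsilon$. All the complexities below depend on $M$, $\nu$, $D$ and $\varepsilon$ only through
\begin{equation}
\kappa:=M^{\frac{2}{1+\nu}}D^2\varepsilon^{-\frac{2}{1+\nu}}.\label{eq:kappa}
\end{equation}

An \emph{active-hull} method must output a convex combination of its starting point and its LMO answers. Extending the work of Lan~\cite{Lan_13}, Zhao~\cite{Zhao_26a} proved that such methods need $\Omega(\min\{n,\kappa\})$ LMO calls, and gave one that makes $O(\kappa)$ calls. For $A=I$, the optimal number of subgradient evaluations can be attained at the same time~\cite{Zhao_26b}.

These results do not address the cost of applying $A$. Each iteration of Zhao's method multiplies once by $A$ and once by $A^*$, and these products can dominate the work when $A$ holds the data and $f$ and $g$ are simple. The lower bound of~\cite{Zhao_26a} is silent on this point. Its instance has $A=I$, and is trivial for a method that knows the feasible set and may leave the active hull.

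We therefore study the following model. A \emph{method} knows $f$, $g$, $M$, $\nu$ and $D$, and learns about $A$ only through adaptively chosen products $y\mapsto Ay$ and $\lambda\mapsto A^*\lambda$. It may perform any other computation, including LMO calls, projections and proximal steps in any geometry, and may output any point of $\dom g$. Since $A$ can be read off row by row or column by column, the result of~\cite{Zhao_26a} shows that
\begin{equation}
O(\min\{m,n,\kappa\})\label{eq:baseline}
\end{equation}
products suffice.

On standard feasible sets, far fewer products are needed. On a Euclidean ball, $D$ is proportional to $\norm{A}$, and smoothing combined with acceleration~\cite{Nest_05} leads to $O(\sqrt\kappa)$ products. The chain constructions of Nemirovsky~\cite{Nemi_92} and of Ouyang and Xu~\cite{Ouyang_21} give matching lower bounds in that geometry, and Xin and Deng~\cite{Xin_26} extend them to a class of structured H\"older smooth problems. On the simplex with $f=\norm{\cdot}$, Karmarkar, O'Carroll and Sidford~\cite{KOS_25,KOS_26} reduced the count to $\kappa^{1/3}$, up to polylogarithmic factors in $m$, $n$ and $\kappa$. This is nearly optimal for deterministic methods~\cite{Korn_24} and for randomized ones~\cite{Wu_26}. Ouyang~\cite{Ouyang_26} obtained a cubic convergence rate for convex quadratics over the $\ell_1$ ball. On the cube, Guzm\'an and Nemirovski~\cite{Guz_15} showed that the Frank--Wolfe method is nearly optimal, but their instances hide a nonlinear function, whereas ours may hide only a matrix.

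To our knowledge, the strongest published lower bound under~\ref{A2} is the one inherited from the ball, namely $\Omega(\min\{m,n,\sqrt\kappa\})$. The quadratic gap between this bound and~\eqref{eq:baseline} raises the following question:
\begin{center}\em
By how much can~\eqref{eq:baseline} be improved if a method knows everything except $A$?
\end{center}

For deterministic methods, we answer this question in all dimensions and for all $\nu\in[0,1]$, up to a factor $(\ln n)^{1/3}$. In the worst case over $f$ and $g$, the optimal number of products lies between
\begin{equation}
\Omega\Big(\min\Big\{m,\,n,\,\kappa,\,\Big(\frac{n\kappa}{\ln n}\Big)^{1/3}\Big\}\Big)
\qquad\mbox{and}\qquad
O\Big(\min\big\{m,\,n,\,\kappa,\,(n\kappa)^{1/3}\big\}\Big);\label{eq:main}
\end{equation}
see Corollary~\ref{cor:main}. For large $m$, and ignoring the logarithm, there are three regimes. If $n\le\sqrt\kappa$, reading $A$ is optimal. If $n\ge\kappa^2$, Zhao's method is optimal among all deterministic methods, although it uses $g$ only through its LMO. In between, both are suboptimal and the complexity is $(n\kappa)^{1/3}$. For example, at $n=\kappa$ it is $\kappa^{2/3}$, while active-hull methods need $\Omega(\kappa)$ LMO calls.

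The lower bound, proved in Section~\ref{sec:lb}, is our main contribution. The usual resisting oracle rotates a hard instance away from the queries. Here the feasible set is announced in advance and cannot be rotated. We build it from a random tree, which leaves the adversary enough choices while keeping the image of the whole set small. The upper bound, proved in Section~\ref{sec:ub}, uses the minimum-volume ellipsoid around $\dom g-\dom g$. It bounds products only, and we make no claim about running time. Finally, Section~\ref{sec:rand} shows that randomized methods also need $\Omega(\kappa)$ products when $m$ and $n$ exceed a large fixed power of $\kappa$.

\section{A Lower Bound for Deterministic Methods}\label{sec:lb}

Let $\iota_\Y$ denote the indicator function of a set $\Y$, and let $\B$ be the Euclidean unit ball of $\R^n$. Our instances use
\begin{equation}
f_b(x):=\frac M4\norm{x-b}^{1+\nu},\qquad b\in\R^m.\label{eq:fb}
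\end{equation}
The subgradients of $\norm{\cdot}^{1+\nu}$ are $\nu$-H\"older continuous with constant $2^{1-\nu}(1+\nu)\le4$ (see~\cite[Theorem~6.3]{Rodom_20}; the case $\nu=0$ is immediate). Hence $f_b$ satisfies~\eqref{eq:holder}.

\begin{theorem}\label{thm:lb}
Let $K\ge0$, $T:=K+1$ and $m,n\ge2T$. There exist a convex compact set $\Y\subset\R^n$ and $b\in\R^m$ such that the following holds for $f=f_b$ and $g=\iota_\Y$. For every deterministic method that computes at most $K$ products, there is an admissible $A$ on which its output $\hat y$ satisfies
\begin{equation}
p(\hat y)-p^*\ge M\left(\frac{D}{1500}\min\left\{\frac1{\sqrt T},\;\sqrt{\frac{n}{T^3\ln n}}\right\}\right)^{1+\nu}.\label{eq:lb}
\end{equation}
\end{theorem}

Throughout this section, we set
\begin{equation}
\tau:=\sqrt{T\ln n/n}\qquad\mbox{and}\qquad r:=36\,\tau\sqrt T.\label{eq:tau}
\end{equation}
We shall use the standard estimates for an $a\times a'$ matrix $G$ with independent $N(0,1)$ entries and $a\ge a'$ (see~\cite[Theorem~5.32 and Corollary~5.35]{Versh_12}). They state that $\E\norm G\le\sqrt a+\sqrt{a'}$ and that, for $t\ge0$,
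\begin{equation}
\Prob\big(\mbox{some singular value $s$ of $G$ has }|s-\sqrt a|>\sqrt{a'}+t\big)\le2e^{-t^2/2}.\label{eq:gauss}
\end{equation}

Consider the tree whose nodes are the words of length at most $T$ over the alphabet $[n]:=\{1,\dots,n\}$. The root is the empty word, the children of $w$ are the words $wi$, and the leaves have length $T$. We write $w|k$ for the prefix of $w$ of length $k$. Part~(ii) of the next lemma is a restricted isometry property for tree-structured supports, as in model-based compressive sensing~\cite{Bara_10}.

\begin{lemma}\label{lem:tree}
If $\tau\le1/36$, then one can attach a vector $z_w\in\R^n$ to every non-root node $w$ so that the following hold.
\begin{enumerate}[label=(\roman*)]
\item For every non-leaf node $w$, we have $\sum_{i=1}^nz_{wi}z_{wi}^\top\preceq9I$.
\item Given two leaves, let $Z$ have one column $z_w$ for each non-root node $w$ that is a prefix of at least one of them. Then $\norm{Z^\top Z-I}\le9\tau$.
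\end{enumerate}
\end{lemma}

\begin{proof}
The assumption gives $n\ge1296\,T\ln n$, so $n>800$ and $\ln n>1$. Draw the vectors independently from $N(0,I/n)$. There are at most $n^T$ non-leaf nodes. By~\eqref{eq:gauss} with $t=\sqrt n$, property~(i) fails with probability at most $2n^Te^{-n/2}<1/2$.

Each of the $n^{2T}$ matrices in~(ii) has at most $2T$ columns. Apply~\eqref{eq:gauss} with $t=\sqrt{6T\ln n}$. Except with probability $2n^{-T}<1/2$, all their singular values lie within $(\sqrt{2T}+t)/\sqrt n\le4\tau$ of $1$. In that case $\norm{Z^\top Z-I}\le8\tau+16\tau^2\le9\tau$.
\end{proof}

For $0\le j\le T$, let $\one_j\in\R^T$ have its first $j$ entries equal to $1$ and the others equal to $0$. The next proposition supplies both the feasible set and the strategy of the adversary.

\begin{prop}\label{prop:game}
Let $n\ge2T$. There exist a convex compact set $\Y_0\subset\R^n$ and a rule that receives arbitrary vectors $y_1,\dots,y_T\in\R^n$ one at a time and returns $\phi_k\in\R^n$ after receiving $y_k$, such that $\Phi:=[\phi_1\;\cdots\;\phi_T]$ has the following properties.
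\begin{enumerate}[label=(\alph*)]
\item $\ip{\phi_k}{y_j}=0$ whenever $j\le k$.
\item $\Phi^\top y^*=\one_T$ for some $y^*\in\Y_0$.
\item For every $y\in\Y_0$, the distance from $\Phi^\top y$ to $\conv\{\one_0,\dots,\one_T\}$ is at most $5r/2$.
\end{enumerate}
\end{prop}

\begin{proof}
Let $\Pi_k$ be the orthogonal projector onto $\spn\{y_1,\dots,y_k,\phi_1,\dots,\phi_{k-1}\}$. Its rank is less than $2T$.

If $\tau>1/36$, then $r>\sqrt T$. Take $\Y_0:=r\B$, and let $\phi_k$ be any unit vector with $\Pi_k\phi_k=0$. The columns of $\Phi$ are orthonormal, so (a)--(c) hold with $y^*=\sum_k\phi_k$.

From now on, let $\tau\le1/36$. With the vectors of Lemma~\ref{lem:tree}, define
\begin{equation}
v_w:=\sum_{k=1}^Tz_{w|k}\quad\mbox{for each leaf }w,\qquad \Y_0:=\conv\{v_w:w\mbox{ a leaf}\}+r\B.\label{eq:Y0}
\end{equation}
The rule descends one level of the tree at each step. If it reaches the node $\omega|k$ at step $k$, it sets
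\[
\delta_k:=\Pi_kz_{\omega|k}\qquad\mbox{and}\qquad\phi_k:=z_{\omega|k}-\delta_k.
\]
Thus (a) holds and the vectors $\phi_k$ are mutually orthogonal, whichever leaf $\omega$ is reached. We choose the path so that $\Delta:=[\delta_1\;\cdots\;\delta_T]$ has small spectral norm, using a matrix exponential potential as in~\cite{Wig_08}.

Put $\eta:=36T/n$ and $W_k:=\exp(\eta^{-1}\sum_{j\le k}\delta_j\delta_j^\top)$, so that $W_0=I$. Suppose that step $k$ starts at the node $w$, and write $d_i:=\Pi_kz_{wi}$. Lemma~\ref{lem:tree}(i) gives
\[
\sum_{i=1}^n\norm{d_i}^2\le9\tr\Pi_k\le18T,\qquad
\sum_{i=1}^nd_i^\top W_{k-1}d_i\le9\tr(\Pi_kW_{k-1}\Pi_k)\le9\tr W_{k-1}.
\]
By the first bound, at least $n/2$ indices satisfy $\norm{d_i}^2\le\eta$. By the second, one of these also satisfies $d_i^\top W_{k-1}d_i\le(18/n)\tr W_{k-1}$. The rule moves to that child. We now use the Golden--Thompson inequality $\tr e^{X+X'}\le\tr(e^Xe^{X'})$ for symmetric matrices, together with $e^{X'}\preceq I+2X'$ for $0\preceq X'\preceq I$. They yield
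\[
\tr W_k\le\tr W_{k-1}+\frac2\eta\,\delta_k^\top W_{k-1}\delta_k\le\Big(1+\frac1T\Big)\tr W_{k-1}.
\]
Hence $\tr W_T\le en$, and
\begin{equation}
\norm\Delta^2\le\eta\ln(\tr W_T)\le\eta(1+\ln n)\le72\tau^2,\qquad\mbox{so that}\quad\norm\Delta\le9\tau.\label{eq:Delta}
\end{equation}
Moreover, $\norm{\phi_k}^2=\norm{z_{\omega|k}}^2-\norm{\delta_k}^2$ and $\norm{\delta_k}^2\le\eta\le36\tau^2\le\tau$. By Lemma~\ref{lem:tree}(ii),
\begin{equation}
\big|\,\norm{\phi_k}^2-1\,\big|\le10\tau\le1/2.\label{eq:phinorm}
\end{equation}

To prove (b), set $y^*:=\sum_k\phi_k/\norm{\phi_k}^2$. Orthogonality gives $\Phi^\top y^*=\one_T$. Also,
\[
y^*-v_\omega=\sum_{k=1}^T\big(\norm{\phi_k}^{-2}-1\big)\phi_k-\Delta\one_T.
\]
The terms of the sum are orthogonal, and by~\eqref{eq:phinorm} each has norm at most $10\sqrt2\,\tau\le15\tau$. Together with~\eqref{eq:Delta}, this gives $\norm{y^*-v_\omega}\le24\tau\sqrt T\le r$. Therefore $y^*\in\Y_0$.

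To prove (c), fix a leaf $w$, and let $j$ be the length of its longest common prefix with $\omega$. Let $Z$ be the matrix of Lemma~\ref{lem:tree}(ii) for these two leaves. Then $v_w=Z\chi$, where the $0/1$ vector $\chi$ marks the $T$ nonempty prefixes of $w$. Consequently $\norm{v_w}\le2\sqrt T$ and $\norm{Z^\top v_w-\chi}\le9\tau\sqrt T$. Keeping only the coordinates indexed by prefixes of $\omega$, we obtain $\norm{(\Phi+\Delta)^\top v_w-\one_j}\le9\tau\sqrt T$. By~\eqref{eq:Delta},
\[
\norm{\Phi^\top v_w-\one_j}\le9\tau\sqrt T+18\tau\sqrt T\le r.
\]
Finally, $\norm\Phi\le3/2$ by~\eqref{eq:phinorm} and orthogonality. Taking convex combinations and adding $r\B$ proves (c).
\end{proof}

It remains to insert these vectors into a chain of the kind used in~\cite{Nemi_92,Ouyang_21,Korn_24}.

\begin{proof}[Proof of Theorem~\ref{thm:lb}]
Fix a unit vector $u_1\in\R^m$, and set
\[
s:=D/(3+10r),\qquad \Y:=s\Y_0,\qquad b:=su_1.
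\]
We strengthen the method by letting it submit a pair $(y_k,\lambda_k)$ at each step $k\in[K]$ and receive both products. At step $k$, obtain $\phi_k$ from Proposition~\ref{prop:game}. Since $m>2k$, we can also choose a unit vector $u_{k+1}$ orthogonal to $u_1,\dots,u_k,\lambda_1,\dots,\lambda_k$. Answer with $A_ky_k$ and $A_k^*\lambda_k$, where
\[
A_k:=\sum_{j=1}^k(u_j-u_{j+1})\phi_j^\top.
\]
When the method stops, pass $y_T:=\hat y$ to the rule to obtain $\phi_T$. Put $u_{T+1}:=0$ and $A:=A_T$. For $j>k$, we have $\phi_j\perp y_k$ and $u_j,u_{j+1}\perp\lambda_k$. Thus every answer agrees with $A$, and the method outputs $\hat y$ when run on $A$.

Write $A=H\Phi^\top$, where $H$ has columns $u_j-u_{j+1}$. Then $\norm H\le2$, and $H\one_j=u_1-u_{j+1}$ has norm at most $\sqrt2$. By (c), $\norm{Ay}\le\sqrt2+5r$ on $\Y_0$, so $A$ is admissible for $\Y$. By (b), $A(sy^*)=b$, so $p^*=0$.

Let $u:=u_1+\dots+u_T$. Then $A^*u=\phi_T$, which is orthogonal to $\hat y$ by (a). Hence $\ip u{b-A\hat y}=s$, and
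\[
\norm{A\hat y-b}\ge\frac s{\sqrt T}=\frac{D}{\sqrt T\,\big(3+360\,T\sqrt{\ln n/n}\big)}\ge\frac D{363}\min\left\{\frac1{\sqrt T},\sqrt{\frac n{T^3\ln n}}\right\}.
\]
Since $t^{1+\nu}/4\ge(t/4)^{1+\nu}$ for $t\ge0$, the bound~\eqref{eq:lb} follows.
\end{proof}

\begin{remark}
The vectors $v_w$ have length about $\sqrt T$, while $A$ has rank at most $T$ and norm $O(1)$. A generic vector of that length has an image of size about $T/\sqrt n$. This explains the transition at $n\approx T^2$, and Proposition~\ref{prop:game} shows that the same estimate holds for all leaves at once, up to an additive constant and a factor $\sqrt{\ln n}$. Bounded trees are the classical obstruction to uniformly convex renorming~\cite{James_72}, which makes them natural candidates for sets on which acceleration fails.
\end{remark}

\section{A Variable-Metric Method and Its Rate Analysis}\label{sec:ub}

\subsection{The Method}

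The method starts with two preparations that need no products. The first turns~\ref{A2} into a bound on a Frobenius norm. It is a classical consequence of John's theorem~\cite{John_48}: if the unit ball is the minimum-volume ellipsoid containing a symmetric convex body in $\R^d$, then $I=\sum_ic_iw_iw_i^\top$ for some unit vectors $w_i$ in the body and some weights $c_i>0$. Taking traces gives $\sum_ic_i=d$.

\begin{lemma}\label{lem:john}
Let $\mathcal S$ be the closure of $\dom g-\dom g$. There is a matrix $R$, depending only on $g$, such that $\norm{Rx}\le1$ on $\mathcal S$. Moreover, for every admissible $A$ there is a matrix $\tilde A$ with
\[
Ax=\tilde ARx\quad\forall\,x\in\mathcal S,\qquad\mbox{and}\qquad\norm{\tilde A}_F^2\le nD^2.
\]
\end{lemma}

\begin{proof}
The set $\mathcal S$ is closed, convex and symmetric. Its recession cone is therefore a subspace $\mathcal N$, and $\mathcal S=\mathcal C+\mathcal N$ with $\mathcal C:=\mathcal S\cap\mathcal N^\perp$ compact. Since $\norm{Ax}\le D$ on $\mathcal S$, the operator $A$ vanishes on $\mathcal N$. Let $\mathcal F:=\spn\mathcal C$ and $d:=\dim\mathcal F$. If $d=0$, take $R=0$ and $\tilde A=0$.

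Otherwise, let $R:\R^n\to\R^d$ vanish on $\mathcal F^\perp$ and map the minimum-volume ellipsoid of $\mathcal C$ in $\mathcal F$ onto the unit ball. Set $\tilde A:=A(R|_{\mathcal F})^{-1}$. Then $\norm{Rx}\le1$ and $Ax=\tilde ARx$ on $\mathcal S$. In John's decomposition for $R\mathcal C$, write $w_i=Rx_i$ with $x_i\in\mathcal C$. We get $\norm{\tilde A}_F^2=\sum_ic_i\norm{Ax_i}^2\le dD^2$.
\end{proof}

The second preparation replaces $f$ by a smooth function. We use the convex envelope of a family of paraboloids, a device from convex extension theory~\cite{Azagra_18}.

\begin{lemma}\label{lem:smooth}
For $\rho>0$, let $L:=M\rho^{\nu-1}$ and $\delta:=M\rho^{1+\nu}/2$. There is a convex function $\tilde f$ with $L$-Lipschitz gradient such that $f-\delta\le\tilde f\le f$ on $\R^m$.
\end{lemma}

\begin{proof}
For each $z\in\R^m$, fix $s_z\in\partial f(z)$ and let $q_z(x):=f(z)+\ip{s_z}{x-z}+\frac L2\norm{x-z}^2$. Young's inequality gives $t^{1+\nu}/(1+\nu)\le(t^2+1)/2$ for $t\ge0$. Taking $t=\norm{x-z}/\rho$ in this inequality and using~\eqref{eq:holder}, we see that $f-\delta\le q_z$. Since $q_z(z)=f(z)$, the function $q:=\inf_zq_z$ lies between $f-\delta$ and $f$. So does $\tilde f:=q^{**}$, because $f$ is convex and continuous. Finally, $\tilde f^*=\sup_zq_z^*$ is $(1/L)$-strongly convex, so $\nabla\tilde f$ exists and is $L$-Lipschitz.
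\end{proof}

Fix $y_0\in\dom g$ and an integer $J$ with $1\le J\le n$. Choose
\begin{equation}
\mu:=\frac{nD^2}{J},\qquad\rho:=\frac{D\sqrt n}{J^{3/2}},\qquad\alpha_k:=\frac{k+1}2,\qquad\beta_k:=\frac{k(k+1)}4.\label{eq:params}
\end{equation}
Note that $\beta_{k+1}=\beta_k+\alpha_k\ge\alpha_k^2$. Take $\tilde f$, $L$ and $\delta$ from Lemma~\ref{lem:smooth}, and write $h:=\tilde f\circ A$. The method maintains an orthogonal projector $P$ on $\R^m$ for which the matrix $PA$ is known, and an affine function $\ell_k$. They define
\begin{equation}
\norm d_P^2:=\norm{PAd}^2+\mu\norm{Rd}^2,\qquad
\psi_k(y):=\ell_k(y)+\beta_kg(y)+\frac L2\norm{y-y_0}_P^2\quad(y\in\dom g),\label{eq:psi}
\end{equation}
where $\psi_k$ always refers to the current $P$.

The method is given in Algorithm~\ref{algo}. Its accepted steps are those of accelerated dual averaging~\cite{Nest_05,Tseng_08}. A step is rejected if the current metric underestimates $A$ along it, and the offending direction is then added to $P$. Charging such rejections to a Frobenius norm is the ``smooth-until-proven-guilty'' idea of~\cite{KOS_25}.

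\begin{algorithm}[t]
\caption{An Accelerated Method with a Learned Metric}\label{algo}
\begin{algorithmic}[1]
\State {\bf Input}: $y_0\in\dom g$, an integer $1\le J\le n$, and $R$, $\tilde f$ and the parameters in~\eqref{eq:params}
\State {\bf Initialize}: $k:=0$, $\bar y_0:=y_0$, $\ell_0:=0$ and $P:=0$
\While{$k<J$}
\State Choose $z\in\argmin\psi_k$; set $\theta:=\alpha_k/\beta_{k+1}$ and $x:=(1-\theta)\bar y_k+\theta z$
\State Form $l(y):=h(x)+\ip{\nabla h(x)}{y-x}$ \Comment{two products}
\State Choose $z^+\in\argmin\{\psi_k+\alpha_k(l+g)\}$
\State Set $d:=z^+-z$ and $e:=(I-P)Ad$ \Comment{one product}
\If{$\norm e^2\le\mu\norm{Rd}^2$}
\State {\bf Accept}: $\bar y_{k+1}:=(1-\theta)\bar y_k+\theta z^+$, \ $\ell_{k+1}:=\ell_k+\alpha_kl$, \ $k:=k+1$
\Else
\State {\bf Reject}: $u:=e/\norm e$, \ compute $A^*u$, \ $P:=P+uu^\top$ \Comment{one product}
\EndIf
\EndWhile
\State {\bf Output}: $\bar y_J$
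\end{algorithmic}
\end{algorithm}

All the minimizers in the algorithm exist. Indeed, $y_0$ minimizes $\psi_0$. In the other subproblems $g$ has a positive coefficient, and~\ref{A1} makes $g^*$ finite everywhere, so that $g$ plus any affine function is coercive.

\subsection{Convergence Rate Analysis of Algorithm~\ref{algo}}

\begin{theorem}\label{thm:ub}
Suppose that~\eqref{eq:holder}, \ref{A1} and~\ref{A2} hold, and let $1\le J\le n$. Then Algorithm~\ref{algo} computes at most $7J$ products, and
\begin{equation}
p(\bar y_J)-p^*\le5M\left(\frac{D\sqrt n}{J^{3/2}}\right)^{1+\nu}.\label{eq:ub}
\end{equation}
\end{theorem}

\begin{proof}
We first count the rejections. Since $d\in\mathcal S$, Lemma~\ref{lem:john} shows that at a rejection
\[
\sqrt\mu\,\norm{Rd}<\norm e=\ip u{Ad}\le\norm{\tilde A^*u}\,\norm{Rd}.
\]
Hence $\norm{\tilde A^*u}^2>\mu$. The vectors $u$ from different rejections are orthonormal, so there are at most $\norm{\tilde A}_F^2/\mu\le J$ of them. The number of products is therefore at most $3J+4J$.

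Next, write $\tilde p:=h+g$. We claim that throughout the run,
\begin{equation}
\beta_k\,\tilde p(\bar y_k)\le\min\psi_k.\label{eq:inv}
\end{equation}
Initially both sides vanish. A rejection can only increase $\psi_k$, so it preserves~\eqref{eq:inv}. At an accepted step,
\[
\norm{Ad}^2=\norm{PAd}^2+\norm e^2\le\norm d_P^2.
\]
Since $z$ minimizes $\psi_k$, we have $\psi_k(z^+)\ge\psi_k(z)+\frac L2\norm d_P^2$. Using~\eqref{eq:inv}, $l\le h$, the convexity of $g$, and $\beta_{k+1}\theta^2\le1$, we obtain
\begin{align*}
\min\psi_{k+1}&=\psi_k(z^+)+\alpha_k(l+g)(z^+)\\
&\ge\beta_k(l+g)(\bar y_k)+\alpha_k(l+g)(z^+)+\frac L2\norm{Ad}^2\\
&\ge\beta_{k+1}\Big((l+g)(\bar y_{k+1})+\frac L2\norm{\theta Ad}^2\Big)\;\ge\;\beta_{k+1}\,\tilde p(\bar y_{k+1}).
\end{align*}
The last step uses $\bar y_{k+1}-x=\theta d$ and the Lipschitz continuity of $\nabla\tilde f$. This proves~\eqref{eq:inv}.

For any $y\in\dom g$, we have $\ell_J(y)\le\beta_Jh(y)$. We also have $\norm{y-y_0}_P^2\le D^2+\mu\le2\mu$, because $J\le n$. Thus~\eqref{eq:inv} gives
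\[
\tilde p(\bar y_J)-\tilde p(y)\le\frac{L\mu}{\beta_J}\le\frac{4L\mu}{J^2}=4L\rho^2=4M\rho^{1+\nu}.
\]
Passing from $\tilde p$ to $p$ costs at most $\delta=M\rho^{1+\nu}/2$, which proves~\eqref{eq:ub}.
\end{proof}

We can now state~\eqref{eq:main} precisely. Given $m$, $n$, $M$, $\nu$, $D$ and $\varepsilon$, let $N$ be the least integer with the following property: for every $f$ and $g$ satisfying~\eqref{eq:holder} and~\ref{A1}, some deterministic method finds an $\varepsilon$-optimal point with at most $N$ products for every admissible $A$.

\begin{corollary}\label{cor:main}
There are absolute constants $c,C>0$ such that for all $m,n\ge2$, $\nu\in[0,1]$ and $\kappa\ge1$,
\[
c\min\Big\{m,\,n,\,\kappa,\,\Big(\frac{n\kappa}{\ln n}\Big)^{1/3}\Big\}\;\le\;N+1\;\le\;C\min\big\{m,\,n,\,\kappa,\,(n\kappa)^{1/3}\big\}.
\]
\end{corollary}

\begin{proof}
By~\eqref{eq:kappa}, we have $M(Dt)^{1+\nu}=\varepsilon(\kappa t^2)^{(1+\nu)/2}$ for all $t>0$. Take $c:=1500^{-2}$, and suppose that the first inequality fails. Then Theorem~\ref{thm:lb} applies with $T=N+1$, and the right-hand side of~\eqref{eq:lb} is at least $\varepsilon$. This contradicts the definition of $N$.

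For the second inequality, $\min\{m,n\}$ products reveal $A$. By~\cite[Corollary~3.2]{Zhao_26a}, $k$ iterations of Zhao's method have error at most $137MD^{1+\nu}k^{-(1+\nu)/2}$. They use $2k+1$ products, so $N=O(\kappa)$. Finally, let $J:=\lceil3(n\kappa)^{1/3}\rceil$. If $J>n$, then $N\le n<J$. Otherwise, Theorem~\ref{thm:ub} gives an error of at most $5\varepsilon/\sqrt{27}<\varepsilon$ with $7J$ products.
\end{proof}

\begin{remark}[Comparison with the Frank--Wolfe method]
Let $\nu=1$. Then $MD^2$ bounds the curvature constant that governs the Frank--Wolfe rate $O(MD^2/K)$~\cite{Jaggi_13}. For $7\le K\le\min\{m,n\}/2-1$, our results show that the best worst-case error of a deterministic method with $K$ products has order
\[
MD^2\min\{1/K,\;n/K^3\},
\]
up to a factor $\ln n$ in the second term. The instance of Theorem~\ref{thm:lb} is a constrained least-squares problem. Hence, even for least squares over a known set, no deterministic method improves the order of the Frank--Wolfe guarantee while $K\le\sqrt{n/\ln n}$. Once $K\gg\sqrt n$, that guarantee can be improved on every set.
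\end{remark}

\section{Randomized Methods in Polynomial Dimension}\label{sec:rand}

The operator in Theorem~\ref{thm:lb} is exactly orthogonal to certain queries, and this cannot be arranged against a randomized method. We now plant the chain along a random path of a tree and mask it with Gaussian noise. The noise hides the path, but it barely changes the image of the feasible set. We have not tried to optimize the exponent below.

\begin{theorem}\label{thm:rand}
There is an absolute constant $C$ with the following property. Let $K\ge1$, $T:=K+1$ and $m,n\ge CT^{36}$. There is a polytope $\Y\subset\R^n$ such that, for $f=f_0$ and $g=\iota_\Y$, every randomized method that computes at most $K$ products has an admissible $A$ on which
\[
p(\hat y)-p^*\ge M\Big(\frac D{128\sqrt T}\Big)^{1+\nu}\qquad\mbox{with probability at least }3/4.
\]
In particular, if $m,n\ge C\kappa^{36}$, then $\Omega(\kappa)$ products are needed to find an $\varepsilon$-optimal point with probability $1/2$.
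\end{theorem}

\begin{proof}
By rescaling $\Y$, we may take $D=4$. By padding with zeros, it suffices to treat one pair $m,n=O(T^{36})$. Set $\ell:=2^{18}T^5$. For a prime $q$, put
\[
m:=\lceil4T\ell\ln q\rceil,\quad n:=(T+1)q^2,\quad\sigma:=\frac1{64T\sqrt m},\quad\gamma:=\frac\sigma{32T^{3/2}},\quad\zeta:=\frac{T\ell}q.
\]
We require $\zeta\le\gamma^2/2$, that is, $q\ge2^{23}T^6\ell m$. By Bertrand's postulate, this holds for some prime $q=O(T^{17}\ln T)$. Then $m,n=O(T^{36})$.

\medskip\noindent\emph{Step 1: the polytope.}
Consider the tree of words of length at most $T$ over the alphabet $\mathbb F_q^\ell$. Read a word $w$ of length $k$ as the coefficient list of a polynomial $\pi_w$ of degree less than $k\ell$, with $\pi_w=0$ at the root. Following DeVore~\cite{DeVore_07}, define
\[
z_w:=q^{-1/2}\sum_{a\in\mathbb F_q}e_{(k,a,\pi_w(a))}\in\R^n,
\]
where the coordinate vectors are indexed by $\{0,\dots,T\}\times\mathbb F_q^2$. These are unit vectors. Those on different levels are orthogonal, and $0\le\ip{z_w}{z_{w'}}\le\zeta$ for $w\ne w'$.

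Suppose that $\norm y\le1$ and that $s$ nodes satisfy $|\ip{z_w}y|>\gamma$. Summing their vectors with suitable signs gives $s^2\gamma^2\le s+s^2\zeta$. Therefore
\begin{equation}
\#\{w:|\ip{z_w}y|>\gamma\}\le2/\gamma^2\le q.\label{eq:list}
\end{equation}
Let $\Y$ be the convex hull of the vectors $v_w:=\sum_{k=0}^Tz_{w|k}$, where $w$ ranges over the $q^{T\ell}$ leaves. Each has norm $\sqrt{T+1}$.

\medskip\noindent\emph{Step 2: the random operator.}
Draw a uniform leaf $\omega$, and write $z_k:=z_{\omega|k}$ and $a_k:=z_{k-1}-z_k$. Let $W$ have rows $a_1^\top,\dots,a_T^\top$, so that $\norm W\le2$. Independently, draw $U=[u_1\;\cdots\;u_T]\in\R^{m\times T}$ with independent $N(0,1/m)$ entries, and $G\in\R^{m\times n}$ with independent $N(0,1)$ entries. Set
\[
S:=UW\qquad\mbox{and}\qquad A:=S+\sigma G.
\]
Let $\mathcal G$ be the event that the singular values of $U$ lie in $[1/2,3/2]$ and that $\norm{Gv_w}\le2\sqrt m\,\norm{v_w}$ for every leaf. By~\eqref{eq:gauss}, it fails with probability at most $2e^{-m/32}+2q^{T\ell}e^{-m/3}\le1/8$.

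On $\mathcal G$, we have $\norm{\sigma Gy}\le1/(16\sqrt T)$ throughout $\Y$. For each leaf $w$, the numbers $\ip{z_k}{v_w}$ equal $1$ up to some index and lie in $[0,\zeta]$ afterwards. Hence $\norm{Wv_w}\le(1+T\zeta^2)^{1/2}\le1.1$ and $\norm{Av_w}\le2$, so $A$ is admissible. Moreover $Wv_\omega=0$, and for $y\in\Y$ the entries of $Wy$ sum to $1-\ip{z_T}y$. Thus, on $\mathcal G$,
\begin{equation}
\norm{Av_\omega}\le\frac1{16\sqrt T},\qquad\norm{Ay}\ge\frac3{16\sqrt T}\quad\mbox{for all $y\in\Y$ with }\ip{z_T}y\le\frac12.\label{eq:randgap}
\end{equation}
For such $y$, this gives $p(y)-p^*\ge\frac M2(16\sqrt T)^{-(1+\nu)}\ge M(32\sqrt T)^{-(1+\nu)}$, which is the required gap. It therefore suffices to prove that
\begin{equation}
\Prob\big(\ip{z_T}{\hat y}>1/2\big)\le1/8.\label{eq:goal}
\end{equation}
Indeed, averaging then yields a fixed realization $(\omega,U,G)\in\mathcal G$ for which the method has this gap with probability at least $3/4$.

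\medskip\noindent\emph{Step 3: independent noise.}
Let the method submit pairs $(y_t,\lambda_t)$ for $t\in[K]$. By linearity, we may assume that $y_1,\dots,y_K$ are orthonormal whatever the answers are, and likewise $\lambda_1,\dots,\lambda_K$. To arrange this, apply Gram--Schmidt and replace any redundant query by a new direction.

We use the following standard fact, which also underlies the matrix--vector lower bounds of~\cite{Sim_18}. After adaptively chosen linear measurements of a standard Gaussian vector, its component orthogonal to the measured directions is conditionally standard Gaussian on that orthogonal complement. Apply this to $G$, conditionally on $\omega$, $U$ and the method's random seed. Let $\Lambda$ be the projector onto $\{\lambda_1,\dots,\lambda_{t-1}\}^\perp$. The vector $(I-\Lambda)Ay_t$ is determined by the earlier answers. The vector $\Lambda Ay_t$ has the conditional law of $\Lambda(Sy_t+\sigma\xi_t)$, where $\xi_t$ is a fresh standard Gaussian vector. The same argument applies to $A^*\lambda_t$, with the projector onto $\{y_1,\dots,y_t\}^\perp$.

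The method can therefore be simulated, with the same joint law of $(\omega,\hat y)$, from the answers
\begin{equation}
\sum_{k=1}^Tu_k\ip{a_k}{y_t}+\sigma\xi_t\qquad\mbox{and}\qquad\sum_{k=1}^Ta_k\ip{u_k}{\lambda_t}+\sigma\xi_t',\label{eq:noisy}
\end{equation}
where all the vectors $\xi_t,\xi_t'$ are independent standard Gaussians. From now on, $\Prob$ refers to this experiment. Put $y_T:=\hat y/\sqrt{T+1}$, so that $\norm{y_T}\le1$, and define
\[
\mathcal E_t:=\Big\{\max_{t\le k\le T}|\ip{z_k}{y_t}|>\gamma\Big\},\qquad\mathcal E:=\bigcup_{t=1}^T\mathcal E_t.
\]
Since $\gamma\sqrt{T+1}\le1/2$, the bound~\eqref{eq:goal} follows from $\Prob(\mathcal E)\le1/8$.

\medskip\noindent\emph{Step 4: truncating the first answer.}
Let $\Prob'$ be the experiment in which the first sum in~\eqref{eq:noisy} is restricted to $k\le t$. Outside $\mathcal E_t$, the omitted part has norm at most $2\gamma\sqrt T\,\norm U$. The two conditional laws of that answer are then within total variation distance $\gamma\sqrt T\,\norm U/\sigma$.

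Run both experiments with the same $\omega$, $U$ and seed, and couple their answers maximally for as long as they agree. Suppose that $\mathcal E$ occurs in the first experiment. Then either it occurs in the second, or the answers first disagree at a step $t$ at which $\mathcal E_t$ does not occur. Since $\E\norm U\le2$, we conclude that
\begin{equation}
\Prob(\mathcal E)\le\Prob'(\mathcal E)+2T^{3/2}\gamma/\sigma=\Prob'(\mathcal E)+1/16.\label{eq:couple}
\end{equation}

\medskip\noindent\emph{Step 5: the information in the second answer.}
Under $\Prob'$, the vector $u_k$ enters the first $k-1$ steps only through the measurements $\ip{u_k}{\lambda_i}$. Condition on all other sources of randomness. Since the $\lambda_i$ are orthonormal, the Gaussian fact from Step~3 gives
\begin{equation}
\E'\ip{u_k}{\lambda_i}^2=1/m\qquad\mbox{for }i<k.\label{eq:fresh}
\end{equation}

Fix $t\in[T]$, and stop the experiment as soon as $y_t$ is chosen. Let $\mathbb Q_t$ be obtained from $\Prob'$ by restricting the second sum in~\eqref{eq:noisy} to $k<t$ in each of the first $t-1$ steps. Under $\mathbb Q_t$, the vector $y_t$ depends on $\omega$ only through $\omega|(t-1)$. Given this prefix and $y_t$, each node of depth at least $t$ is a prefix of $\omega$ with probability at most $q^{-\ell}$. By~\eqref{eq:list},
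\[
\mathbb Q_t(\mathcal E_t)\le q^{1-\ell}\le e^{-\ell}.
\]
On the other hand, consider the joint law of the seed, $\omega$, $U$ and the first $t-1$ pairs of answers. The chain rule for relative entropy, $\norm W\le2$ and~\eqref{eq:fresh} give
\[
\mathrm{KL}(\Prob'\,\Vert\,\mathbb Q_t)=\frac1{2\sigma^2}\sum_{i<t}\E'\Big\Vert\sum_{k\ge t}a_k\ip{u_k}{\lambda_i}\Big\Vert^2\le\frac{2T^2}{m\sigma^2}=2^{13}T^4.
\]
Data processing, applied to the indicator of $\mathcal E_t$, now yields
\[
\Prob'(\mathcal E_t)\le\frac{\mathrm{KL}(\Prob'\,\Vert\,\mathbb Q_t)+\ln2}{\ell}\le\frac1{16T}.
\]
Summing over $t$ and using~\eqref{eq:couple}, we obtain $\Prob(\mathcal E)\le1/8$.
\end{proof}

\begin{remark}
Three questions remain open. The first is whether the factor $(\ln n)^{1/3}$ in Corollary~\ref{cor:main} can be removed. The second is whether randomization helps in dimensions below those of Theorem~\ref{thm:rand}. The third concerns the hard sets. Both are generated by exponentially many points, and we do not know whether they can be replaced by sets of comparable dimension whose LMO runs in polynomial time.
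\end{remark}

\end{document}
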